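\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[utf8]{inputenc}
\title{Computing Marginals Using MapReduce:\\ Covering Numbers Are Asymptotically Optimal for Large Extents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\maketitle
\begin{abstract}
Afrati, Sharma, Ullman, and Ullman studied one-round mapping schemas for the $k^{\mathrm{th}}$-order marginals of an $n$-dimensional data cube with $d$ values per dimension. For reducers of size $d^m$, they placed the optimal replication rate between $\binom nk/\binom mk$ and the covering number $C(n,m,k)$. These bounds can differ by an arbitrarily large factor. We raise the lower bound to $(1-4d^{-1/m})\,C(n,m,k)$ for all $1\le k\le m<n$. Thus, as the reducer size grows, covering numbers are asymptotically optimal, uniformly in $n$ and $k$, if $m=o(\log d)$. A new construction shows that this condition is also necessary. For fixed $k$ and large $d$, we show that subcube reducers are nearly optimal with no condition on $m$, provided their size may grow from $q$ to $q^{1+\epsilon}$. For dimensions of arbitrary unequal sizes, a case left open in the earlier work, they are nearly optimal provided their size may grow by a factor depending only on $n$ and the accuracy desired.
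\end{abstract}

\section{Background}
\label{background-sect}

\subsection{Marginals}
We identify a data cube with the set $X=[d_1]\times\cdots\times[d_n]$ of its points, where $[d]=\{1,\dots,d\}$. The integer $d_i\ge2$ is the {\em extent} of dimension $i$. For $K\subseteq[n]$ and $x\in X$, the {\em marginal of type $K$ through $x$} aggregates the data at the points of
$$F_K(x)=\{y\in X : y_i=x_i \text{ for all } i\notin K\}.$$
We identify the marginal with this set of points. Its {\em order} is $|K|$, and its size is the {\em volume} $d_K=\prod_{i\in K}d_i$. A marginal of order 1 is a {\em line}. Unless we say otherwise, all extents have a common value $d$.

\subsection{Mapping Schemas}
We work throughout in the model of \cite{ADSU13}, as applied to marginals in \cite{ASUU}. A {\em mapping schema} with {\em reducer size} $q$ is a list of subsets of $X$, called {\em reducers}, such that no reducer has more than $q$ points and every required marginal lies inside some reducer. Its {\em replication rate} is the sum of the sizes of the reducers divided by $|X|$. When the required marginals are all those of order $k$, and $q\ge d^k$, we write $R(n,d,k,q)$ for the least possible replication rate.

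\subsection{The Two Known Bounds}
\label{known-subsect}
A set $A$ of dimensions, called a {\em handle} in \cite{ASUU}, partitions the cube into the subcubes $F_A(x)$. If these subcubes are made reducers, then each point is sent once, and every marginal whose type is a subset of $A$ is computed. A {\em handle schema} uses several handles in this way, so its replication rate is the number of handles. The {\em covering number} $C(n,m,k)$ is the least number of $m$-subsets of $[n]$ such that each $k$-subset lies in one of them. Allowing smaller subsets does not change this number.

The main results of \cite{ASUU} (Theorems 3.4 and 4.2 and Corollary 4.4 there) give
\begin{equation}
\label{known-eq}
\binom nk\Big/\binom mk\;\le\; R(n,d,k,d^m)\;\le\; C(n,m,k).
\end{equation}
We call the left side the {\em counting bound}. It comes from limiting the number of marginals a reducer can compute per input received. Subcubes attain that limit, so no better count can improve the bound.

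\begin{example}
\label{gap-ex}
Let $n=m+1$. Each handle of size $m$ omits one dimension, and a $k$-set is left uncovered exactly when it contains all the omitted dimensions. Hence $C(m+1,m,k)=k+1$. If $m=2k$, the counting bound is $(2k+1)/(k+1)$, which is less than 2.
\end{example}

In particular, Equation~\ref{known-eq} does not tell us whether handle schemas are close to optimal. A reducer of irregular shape computes fewer marginals than a subcube, but irregular reducers might fit together with less waste.

\subsection{Closing the Gap}
Every reducer size $q$ with $d^k\le q<d^n$ determines an integer $m$ and a number $\eta$ by
\begin{equation}
\label{eta-eq}
d^m\le q<d^{m+1},\qquad \eta=\Bigl(\frac{q}{d^{m+1}}\Bigr)^{1/m}.
\end{equation}
Note that $d^{-1/m}\le\eta<1$, with equality on the left when $q=d^m$. Define
$$\gamma(\eta)=\max\bigl\{\,1-4\eta,\ e^{-7/\ln(1/\eta)}\bigr\}.$$
Our main result is that the upper bound is the right one when $\eta$ is small.

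\begin{theorem}
\label{main-th}
Let $d\ge2$ and $1\le k\le m<n$, and let $q$ and $\eta$ satisfy Equation~\ref{eta-eq}. Then
$$\gamma(\eta)\,C(n,m,k)\;\le\;R(n,d,k,q)\;\le\;C(n,m,k).$$
In particular, $R(n,d,k,d^m)\ge\max\{1-4d^{-1/m},\,e^{-7m/\ln d}\}\,C(n,m,k)$.
\end{theorem}

So in Example~\ref{gap-ex} the optimal replication rate tends to $k+1$ as $d$ grows. More generally, for fixed $n$ and $k$ and any fixed real $\mu$ with $k\le\mu<n$,
$$\lim_{d\to\infty}R(n,d,k,d^{\mu})=C(n,\lfloor\mu\rfloor,k).$$
The limiting tradeoff between reducer size and replication rate is therefore a staircase.

Section~\ref{construction-sect} constructs schemas that beat the covering number, which shows that a factor like $\gamma(\eta)$ is needed. Section~\ref{lower-sect} proves Theorem~\ref{main-th} and finds the range of $m$ in which covering numbers are asymptotically optimal. Section~\ref{fixed-sect} treats fixed $k$ outside that range, and Section~\ref{unequal-sect} treats unequal extents and arbitrary sets of types.

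\section{Related Work}
\label{related-sect}
The closest work is \cite{ASUU}, from which we take the problem, the handle schemas, and the idea of an induction on the slices of a reducer. That paper asks whether higher-order marginals remain the best reducers when the extents differ. One step in its count of marginals is argued informally; our proofs do not use that count.

The largest number of $k^{\mathrm{th}}$-order marginals in a set of given size was determined by Bollob\'as and Radcliffe \cite{BR90} for $d=2$, and by Bollob\'as and Leader \cite{BL90} for all $d$; see also \cite{Simon24}. As explained in Section~\ref{known-subsect}, even these exact results cannot raise the lower bound in Equation~\ref{known-eq}.

The two sides of Equation~\ref{known-eq} are equal exactly when a Steiner system exists, a question settled for large $n$ by Keevash \cite{Keevash14}. R\"odl \cite{Rodl85} showed that their ratio tends to 1 when $m$ and $k$ are fixed and $n$ grows. Our results matter most in the remaining cases, where the covering number is well above the counting bound. We give no new bounds on covering numbers themselves. The covering used in Section~\ref{fixed-sect} is the induced affine-geometry construction of \cite{GKPS96}.

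For $d=2$ and $k=1$ the problem is that of finding pairs at Hamming distance 1. There, \cite{ADSU13} obtained replication rates below 2, for very large reducers, by grouping strings according to weight. Section~\ref{construction-sect} combines that idea with the random-order method of partitioning from \cite{CKR04, KORW08}. The division into heavy and light values in Section~\ref{lower-sect} is familiar from join algorithms \cite{NPRR12}. Lemma~\ref{crowded-lemma} is an estimate of Loomis--Whitney type, proved by the standard entropy method \cite{Han78}.

\section{Doing Better Than Handles}
\label{construction-sect}
In this section $n=m+1$ and $1\le k\le m$, and $q$ and $\eta$ satisfy Equation~\ref{eta-eq}. By Example~\ref{gap-ex}, the best handle schema has replication rate $k+1$.

\subsection{Cells and Deep Points}
\label{cells-subsect}
Let $a=m+1-k$, and write each point of the cube as $(u,v)$, with $u\in\mathbb Z_d^a$ and $v\in\mathbb Z_d^k$. Suppose $\mathbb Z_d^a$ is partitioned into {\em cells} of at most $q/d^k$ points each. Call $u$ {\em deep} if every point within Hamming distance $k$ of $u$ is in the same cell as $u$. We use reducers of two kinds:
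\begin{enumerate}
\item For each cell, the set of all $(u,v)$ with $u$ in that cell.
\item For each $j\in[k]$ and $c\in\mathbb Z_d$, the set of all $(u,v)$ such that $v_j=c$ and $u$ is not deep.
\end{enumerate}
Reducers of the first kind have at most $q$ points, and those of the second kind have at most $d^m\le q$.

Consider a marginal of order $k$. The $u$-parts of any two of its points are within distance $k$. If one of them is deep, or if the marginal aggregates over exactly the last $k$ dimensions, then it lies in a reducer of the first kind. Otherwise it fixes some $v_j$ and has no deep $u$-part, so it lies in a reducer of the second kind. We thus have a mapping schema. If a fraction $\sigma$ of the $u$'s are deep, its replication rate is $k+1-k\sigma$.

\subsection{Choosing the Cells}

\begin{theorem}
\label{construction-th}
Let $0<p<1$ be a multiple of $1/d$, and let $P_j$ be the probability that a binomial random variable with parameters $a$ and $p$ is at least $j$. If $t\le a$ is an integer with $P_t\le\eta^m$, then
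$$R(m+1,d,k,q)\le k+1-k\,P_{t+k}/P_{t-k}.$$
\end{theorem}

\begin{proof}
Fix a set $I\subseteq\mathbb Z_d$ of size $pd$, and let $Z(u)$ be the number of coordinates of $u$ that lie in $I$. The set $B=\{u:Z(u)\ge t\}$ is nonempty and has $d^aP_t\le q/d^k$ points. Put the vectors $z\in\mathbb Z_d^a$ in a uniformly random order, and form cells by assigning each point to the first translate $B+z$ that contains it.

The ball of radius $k$ around $u$ can meet $B+z$ only if $Z(u-z)\ge t-k$, and it lies inside $B+z$ if $Z(u-z)\ge t+k$. So $u$ is deep whenever the first $z$ that satisfies the former condition also satisfies the latter. That event has probability $P_{t+k}/P_{t-k}$. Hence some order gives $\sigma\ge P_{t+k}/P_{t-k}$.
\end{proof}

To apply the theorem, let $b_j=P_j-P_{j+1}$. For $0\le j<a$ we have
\begin{equation}
\label{ratio-eq}
\frac{b_{j+1}}{b_j}=\frac{(a-j)p}{(j+1)(1-p)},\qquad\text{and so}\qquad
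\frac{P_{j+1}}{P_j}\ge\frac{b_{j+1}}{b_j+b_{j+1}}\ge\frac{(a-j)p}{a}.
\end{equation}

\begin{corollary}
\label{gain-corr}
If $m\ge3$ and $d\ge64$, then
$$R(m+1,d,1,q)\le 2-\max\Bigl\{\frac{\eta^4}{576},\ \frac{\eta^{2m/(m-1)}}{64m^2}\Bigr\}.$$
\end{corollary}

\begin{proof}
Here $k=1$ and $a=m$. For an integer $w$ with $1\le w\le m/2$, let $t=m-w$, $\xi=\eta^{m/t}/4$, and $p=\lfloor d\xi\rfloor/d$. Since $d\xi\ge d\eta^2/4\ge d^{1/3}/4\ge1$, we have $\xi/2\le p\le\xi$. Also $P_t\le2^mp^t\le2^m4^{-t}\eta^m\le\eta^m$. Equation~\ref{ratio-eq}, for $j=t-1$ and $j=t$, gives
$$\frac{P_{t+1}}{P_{t-1}}\ge\Bigl(\frac{wp}{m}\Bigr)^2\ge\Bigl(\frac{w\,\eta^{m/t}}{8m}\Bigr)^2.$$
Apply Theorem~\ref{construction-th}, with $w=\lfloor m/2\rfloor\ge m/3$ for the first bound and $w=1$ for the second.
\end{proof}

\begin{corollary}
\label{collapse-corr}
Fix $k$. If $m\to\infty$ and $\eta\to1$, then $R(m+1,d,k,q)\to1$.
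\end{corollary}

\begin{proof}
Take $p=\lfloor d/2\rfloor/d$, which is between $1/3$ and $1/2$, and $t=\bigl\lceil pa+\sqrt{am\ln(1/\eta)/2}\,\bigr\rceil$. Hoeffding's inequality gives $P_t\le e^{-2(t-pa)^2/a}\le\eta^m$. Since $t=pa+o(a)$, eventually $t\le a$, and Equation~\ref{ratio-eq} shows that $b_{t+i}/b_t\to1$ for each fixed integer $i$. Therefore $P_{t+k}/b_t\to\infty$, while $(P_{t-k}-P_{t+k})/b_t\to2k$. So $P_{t+k}/P_{t-k}\to1$, and the bound of Theorem~\ref{construction-th} tends to 1. No replication rate is below 1.
\end{proof}

\section{Handles Are Nearly Optimal for Large Extents}
\label{lower-sect}
To prove Theorem~\ref{main-th}, we extract a set of handles from an arbitrary mapping schema. At a point $x$, each reducer that contains $x$ computes marginals of certain types through $x$, and we replace that reducer by enough handles to cover those types. A subcube needs one handle at each of its points. We shall show that when $\eta$ is small, a reducer of any shape needs little more than one handle per point on average.

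The argument is no harder for unequal extents, so Sections~\ref{demand-subsect} through~\ref{second-subsect} allow any extents $d_i\ge2$.

\subsection{The Demand of a Reducer}
\label{demand-subsect}
For real $Q>0$, a {\em $Q$-handle} is a set $A$ of dimensions with $d_A<Q$. For a family $\mathcal K$ of $Q$-handles, let $C(\mathcal K,Q)$ be the least number of $Q$-handles such that every member of $\mathcal K$ is a subset of one of them.

Let $S\subseteq X$ have fewer than $Q$ points. The type of any marginal inside $S$ is then a $Q$-handle, so we can define
$$N(S,Q,x)=C\bigl(\{K:F_K(x)\subseteq S\},\,Q\bigr)\quad\text{for }x\in S,\qquad N(S,Q)=\sum_{x\in S}N(S,Q,x).$$
We call $N(S,Q)$ the {\em demand} of $S$.

\begin{example}
Let $X=[d]^2$ and $Q=d^2$, so a $Q$-handle has at most one member. Let $S$ be the union of $s$ rows and $s$ columns, where $s<d$. The $s^2$ crossing points need two handles each, and the other points need one. Thus $N(S,Q)=|S|+s^2$, which is close to $|S|$ when $s$ is much less than $d$.
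\end{example}

\begin{lemma}
\label{transfer-lemma}
Let $q<Q$, and suppose that $|S|\ge\alpha N(S,Q)$ for every $S\subseteq X$ with $|S|\le q$, where $\alpha\ge0$. Then any mapping schema with reducer size $q$ that computes all marginals with types in $\mathcal K$ has replication rate at least $\alpha\,C(\mathcal K,Q)$.
\end{lemma}

\begin{proof}
Fix $x\in X$. For each $K\in\mathcal K$, some reducer contains $F_K(x)$, and hence contains $x$. Pooling the handles of all the reducers that contain $x$ gives
\begin{equation}
\label{local-eq}
C(\mathcal K,Q)\le\sum_{S\ni x}N(S,Q,x).
\end{equation}
Summing over $x$, we get $\alpha|X|\,C(\mathcal K,Q)\le\alpha\sum_SN(S,Q)\le\sum_S|S|$.
\end{proof}

\subsection{Light and Heavy Slices}
\label{slices-subsect}
Let $m\ge0$ be an integer and $0<\eta<1$. Say that $S\subseteq X$ is {\em $(Q,m,\eta)$-small} if
\begin{enumerate}
\item $|S|<Q$ and $|S|\le\eta^mQ$, and
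\item No $Q$-handle of $X$ has more than $m$ members.
\end{enumerate}
For instance, under Equation~\ref{eta-eq} every reducer is $(d^{m+1},m,\eta)$-small.

Suppose $S$ is nonempty and $(Q,m,\eta)$-small, with $n\ge1$ and $m\ge1$. Let $D=d_1$. The {\em slices} of $S$ are the sets $S_c=\{x':(c,x')\in S\}$ for $c\in[D]$, and the {\em core} $S_*$ is their intersection. These are subsets of the cube with dimensions $2,\dots,n$. Call $S_c$ {\em light} if $|S_c|<|S|/(\eta D)$, and {\em heavy} otherwise. Let $h$ be the number of heavy slices, and let $W$ be the total size of the light slices.

\begin{lemma}
\label{slice-lemma}
With this notation:
\begin{itemize}
\item[(a)] $h\le\eta D$ and $(1-\eta)D|S_*|\le W$.
\item[(b)] The core and every light slice are $(Q/D,m-1,\eta)$-small.
\item[(c)] A heavy slice of size $y|S|$ is $(Q,m,\eta y^{1/m})$-small, and hence $(Q,m,\eta)$-small.
\item[(d)] The demand satisfies
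$$N(S,Q)\le\sum_{S_c\ \mathrm{light}}N(S_c,Q/D)+\sum_{S_c\ \mathrm{heavy}}\bigl(N(S_c,Q)+N(S_*,Q/D)\bigr).$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) The sizes of the slices sum to $|S|$, so $h\le\eta D$. There are therefore at least $(1-\eta)D$ light slices, and each contains the core.

(b) A light slice has fewer than $\eta^{m-1}Q/D\le Q/D$ points. So does the core, since at least one slice is light. Adding dimension 1 to a $(Q/D)$-handle of the smaller cube gives a $Q$-handle of $X$, so the former has at most $m-1$ members.

(c) We have $y|S|\le(\eta y^{1/m})^mQ$ and $y\le1$, and every $Q$-handle of the smaller cube is a $Q$-handle of $X$.

(d) Let $x=(c,x')\in S$, and suppose $F_K(x)\subseteq S$. Then $F_{K\setminus\{1\}}(x')\subseteq S_c$, and if $1\in K$ then also $F_{K\setminus\{1\}}(x')\subseteq S_*$. There are two cases.

\smallskip\noindent Case 1: $S_c$ is light. Take the $N(S_c,Q/D,x')$ handles for $S_c$ at $x'$, and add dimension 1 to each. The results are $Q$-handles, and they cover every such $K$.

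\smallskip\noindent Case 2: $S_c$ is heavy. The $N(S_c,Q,x')$ handles for $S_c$ at $x'$ cover the types $K$ that omit dimension 1. Other types occur only if $x'\in S_*$. We cover them by adding dimension 1 to each of the $N(S_*,Q/D,x')$ handles for $S_*$ at $x'$.

\smallskip\noindent Summing over $x\in S$ proves (d).
\end{proof}

\subsection{A First Bound on the Demand}
Each heavy slice costs an extra copy of the demand of the core. One way to pay for these copies is to charge them to the light slices.

\begin{theorem}
\label{first-th}
If $S$ is $(Q,m,\eta)$-small, then $N(S,Q)\le(1-\eta)^{-m}|S|$.
\end{theorem}

\begin{proof}
We use induction on $n$, and we may assume $S$ is nonempty.

\noindent{\small BASIS}: If $n=0$ or $m=0$, the empty set is the only $Q$-handle, and $N(S,Q)=|S|$.

\noindent{\small INDUCTION}: Parts (b), (c), and (d) of Lemma~\ref{slice-lemma} give
$$N(S,Q)\le(1-\eta)^{-(m-1)}\bigl(W+h|S_*|\bigr)+(1-\eta)^{-m}\bigl(|S|-W\bigr).$$
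By part (a), $W+h|S_*|\le W+\eta W/(1-\eta)=W/(1-\eta)$, and the theorem follows.
\end{proof}

\subsection{Removing the Dependence on $m$}
\label{second-subsect}
Theorem~\ref{first-th} is enough when $m$ is fixed, but its relative error is about $m\eta$. To do better, notice that a heavy slice is small with a lower value of $\eta$ than $S$ is. That saving lets the slice pay for its own copy of the core. Once $\eta$ has fallen very low, we return to Theorem~\ref{first-th}.

For $0<\lambda<1$ and $0\le x<1$, define
$$g(x)=\prod_{j=0}^{\infty}\frac1{1-x\lambda^j}.$$
Expanding each factor as a geometric series shows that $g$ is a power series with nonnegative coefficients, convergent on $[0,1)$. It satisfies $g(x)\ge1$ and
\begin{equation}
\label{g-eq}
g(\lambda x)=(1-x)\,g(x).
\end{equation}

\begin{lemma}
\label{second-lemma}
Let $0<\lambda,\theta<1$ and $M\ge1$. Suppose every extent is at least $1/(\theta\lambda^M)$. If $S$ is $(Q,m,\eta)$-small and $m\le M$, then
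$$N(S,Q)\le(1-\theta)^{-M}g(\eta)\,|S|.$$
\end{lemma}

\begin{proof}
Let $\kappa=(1-\theta)^{-M}$. We use induction on $n$, for all $Q$, $m$, and $\eta$ at once, keeping $\lambda$, $\theta$, and $M$ fixed. We may assume $S$ is nonempty.

\noindent{\small BASIS}: If $n=0$ or $m=0$, then $N(S,Q)=|S|$. If $\eta\le\theta$, then Theorem~\ref{first-th} gives $N(S,Q)\le\kappa|S|$.

\noindent{\small INDUCTION}: Assume $n,m\ge1$ and $\eta>\theta$. It is enough to show that each slice $S_c$ contributes at most $\kappa g(\eta)|S_c|$ to the right side of Lemma~\ref{slice-lemma}(d). For a light slice, that is the inductive hypothesis.

Let $S_c$ be heavy, of size $y|S|$. Then $y_0\le y\le1$, where $y_0=1/(\eta D)$. The core lies in each of the other $D-1$ slices, so $|S_*|\le(1-y)|S|/(D-1)$. By the inductive hypothesis for $S_c$ and for $S_*$, the contribution of $S_c$ is at most
$$\kappa|S|\Bigl(y\,g(\eta y^{1/m})+\frac{1-y}{D-1}\,g(\eta)\Bigr).$$
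We must therefore show that
$$\phi(y)=y\,g(\eta y^{1/m})+\frac{1-y}{D-1}\,g(\eta)-y\,g(\eta)$$
is at most 0 on $[y_0,1]$. The first term is a nonnegative combination of the powers $y^{1+i/m}$ for $i\ge0$, and the other terms are affine in $y$. So $\phi$ is convex, and we need only check the endpoints.

Clearly $\phi(1)=0$. At the other end, $y_0<1/(\theta D)\le\lambda^M\le\lambda^m$, so Equation~\ref{g-eq} gives
$$g(\eta y_0^{1/m})\le g(\lambda\eta)=(1-\eta)g(\eta).$$
Also $y_0>1/D$, so $(1-y_0)/(D-1)\le1/D=\eta y_0$. Hence
$$\phi(y_0)\le y_0(1-\eta)g(\eta)+\eta y_0\,g(\eta)-y_0\,g(\eta)=0.$$
That completes the induction.
\end{proof}

\begin{theorem}
\label{demand-th}
If $S$ is $(Q,m,\eta)$-small, $m\ge1$, and every extent is at least $\eta^{-m}$, then $|S|\ge\gamma(\eta)N(S,Q)$.
\end{theorem}

\begin{proof}
For any $\lambda$ with $\eta<\lambda<1$, Lemma~\ref{second-lemma} applies with $M=m$ and $\theta=(\eta/\lambda)^m$. It gives $|S|\ge\alpha N(S,Q)$, where
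$$\alpha=\bigl(1-(\eta/\lambda)^m\bigr)^m\prod_{j=0}^\infty(1-\eta\lambda^j).$$
For the bound $1-4\eta$, we may assume $\eta<1/4$, and we take $\lambda=1/2$. Since $m(2\eta)^{m-1}\le m2^{1-m}\le1$,
$$\alpha\ge1-m(2\eta)^m-2\eta\ge1-4\eta.$$
For the other bound, take $\lambda=\sqrt\eta$, and let $E=\prod_{j\ge1}(1-\lambda^j)$. Then $\alpha=(1-\lambda^m)^m\prod_{j\ge2}(1-\lambda^j)$. As $(1-\lambda^m)^m\ge\prod_{j=1}^m(1-\lambda^j)$, we have $\alpha\ge E^2$. Expanding the logarithms and using $e^s-1\ge s$,
$$-\ln E=\sum_{i\ge1}\frac1{i(\lambda^{-i}-1)}\le\sum_{i\ge1}\frac1{i^2\ln(1/\lambda)}=\frac{\pi^2}{3\ln(1/\eta)}.$$
Since $2\pi^2/3<7$, we conclude that $\alpha\ge e^{-7/\ln(1/\eta)}$.
\end{proof}

\subsection{From Demand to Replication Rate}
We now return to a common extent $d$.

\begin{proof}[Proof of Theorem~\ref{main-th}]
The upper bound is the handle schema of \cite{ASUU}. For the lower bound, take $Q=d^{m+1}$, so the $Q$-handles are the sets of at most $m$ dimensions. If $\mathcal K$ is the family of all $k$-sets, then $C(\mathcal K,Q)=C(n,m,k)$. Every set of at most $q$ points is $(Q,m,\eta)$-small, and $\eta^{-m}=d^{m+1}/q\le d$. Now apply Theorem~\ref{demand-th} and Lemma~\ref{transfer-lemma}.
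\end{proof}

Together with Section~\ref{construction-sect}, the theorem locates the point at which handles stop being optimal. For $d\ge2$ and $m\ge1$, let
$$\rho(d,m)=\inf\Bigl\{\frac{R(n,d,k,d^m)}{C(n,m,k)}\ :\ 1\le k\le m<n\Bigr\}.$$

\begin{corollary}
\label{threshold-corr}
Along any sequence of pairs $(d,m)$ with $d^m\to\infty$:
\begin{itemize}
\item[(a)] $\rho(d,m)\to1$ if and only if $m/\ln d\to0$.
\item[(b)] $\rho(d,m)\to0$ if and only if $m/\ln d\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $\eta=d^{-1/m}$. Theorem~\ref{main-th} gives the ``if'' part of (a) and the ``only if'' part of (b). If $m/\ln d\to\infty$, then $m\to\infty$ and $\eta\to1$, so Corollary~\ref{collapse-corr} gives $\limsup\rho\le1/(k+1)$ for every $k$. That proves (b).

Finally, suppose $m/\ln d$ does not tend to 0, and pass to a subsequence on which it tends to some $c\in(0,\infty]$. If $c=\infty$, then $\rho\to0$ on the subsequence. Otherwise $m$ and $d$ both tend to infinity, and $\eta\to e^{-1/c}$. Corollary~\ref{gain-corr} then gives $\rho\le1-\eta^4/1152$, which is bounded away from 1.
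\end{proof}

\section{Marginals of a Fixed Order}
\label{fixed-sect}
The factor in Theorem~\ref{main-th} is close to 1 only when $d$ is exponential in $m$. We now fix $k$ and prove a bound that is useful as soon as $d$ exceeds a constant, however large $m$ and $n$ may be. Theorem~\ref{first-th} will take care of bounded $m$. We need separate arguments for bounded $n/m$, and for the case where $m$ and $n/m$ are both large.

\subsection{When Few Handles Are Needed}
Call a point {\em crowded} in $S$ if more than $m$ of the lines through it lie inside $S$.

\begin{lemma}
\label{crowded-lemma}
Let $0<\delta<1$. If $S\subseteq[d]^n$ has at most $(\delta d)^{m+1}$ points, then at most $\delta|S|$ points are crowded in $S$.
\end{lemma}

\begin{proof}
For nonempty $U\subseteq[d]^n$, let $\nu_i^U(x)=|U\cap F_{\{i\}}(x)|$. If $Y$ is uniform on $U$, the chain rule for entropy gives $\sum_iH\bigl(Y_i\mid(Y_j)_{j\ne i}\bigr)\le H(Y)$. That is,
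\begin{equation}
\label{entropy-eq}
\sum_{x\in U}\sum_{i=1}^n\ln\nu_i^U(x)\le|U|\ln|U|.
\end{equation}
Let $T$ be the set of crowded points, which we may assume nonempty, and let $\Lambda$ be the number of lines inside $S$. With $U=S$, Equation~\ref{entropy-eq} gives $\Lambda d\ln d\le|S|\ln|S|$, so $\Lambda\le(m+1)|S|/d$.

For each $x\in T$, choose $m+1$ dimensions $i$ such that $F_{\{i\}}(x)\subseteq S$, and consider the resulting $(m+1)|T|$ numbers $\nu_i^T(x)$. By Equation~\ref{entropy-eq} with $U=T$, their geometric mean is at most $|T|^{1/(m+1)}\le\delta d$. Each line inside $S$ contributes at most 1 to the sum of their reciprocals, so their harmonic mean is at least $(m+1)|T|/\Lambda\ge d|T|/|S|$. The harmonic mean is at most the geometric mean, so $|T|\le\delta|S|$.
\end{proof}

\subsection{When Many Handles Are Needed}
In this case the counting bound is nearly tight. The next two lemmas are convenient forms of known facts \cite{ASUU, BL90, GKPS96}; we prove them to keep the paper self-contained. Let $f_k(S)$ be the number of $k^{\mathrm{th}}$-order marginals inside $S$.

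\begin{lemma}
\label{count-lemma}
If $S\subseteq[d]^n$ is $(d^{m+1},m,\eta)$-small, then $\bigl((1-\eta)d\bigr)^kf_k(S)\le\binom mk|S|$ for all $k\ge0$.
\end{lemma}

\begin{proof}
We use induction on $n$, and we may assume $S$ is nonempty.

\noindent{\small BASIS}: If $k=0$, the two sides are equal. If $k\ge1$ and either $n=0$ or $m=0$, then $f_k(S)=0$.

\noindent{\small INDUCTION}: We have $f_k(S)=\sum_cf_k(S_c)+f_{k-1}(S_*)$. By Lemma~\ref{slice-lemma}(b) and (c),
$$\bigl((1-\eta)d\bigr)^kf_k(S)\le\binom mk\bigl(|S|-W\bigr)+\binom{m-1}kW+\binom{m-1}{k-1}(1-\eta)d|S_*|.$$
By Lemma~\ref{slice-lemma}(a), the last two terms sum to at most $\binom mkW$.
\end{proof}

\begin{lemma}
\label{cover-lemma}
Let $1\le k\le m\le n$.
\begin{itemize}
\item[(a)] $C(n,m,k)\le(3kn/m)^k$.
\item[(b)] For every $k$ and $\epsilon>0$ there is an $L$ such that $C(n,m,k)\le(1+\epsilon)(n/m)^k$ whenever $m\ge L$ and $n\ge Lm$.
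\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\lfloor m/k\rfloor\ge m/(2k)$, we can split $[n]$ into at most $3kn/m$ groups of size at most $m/k$. Use the unions of $k$ groups, not necessarily distinct, as handles.

(b) Fix $\beta>0$. If $n/m$ is large, the prime number theorem provides a prime $\ell$ between $(1+\beta)n/m$ and $(1+2\beta)n/m$. Map the dimensions independently and uniformly to points of $\mathbb F_\ell^k$. Any $k$ points lie on an affine hyperplane, and there are fewer than $\ell^{k+1}/(\ell-1)$ hyperplanes. So it suffices to cover, for each hyperplane, the $k$-subsets of the $Z$ dimensions mapped into it. We need at most one handle if $Z\le m$, and at most $(3kZ/m)^k$ otherwise.

The variable $Z$ is binomial with mean at most $m/(1+\beta)$. Chebyshev's inequality gives $\Pr[Z>m]\le(1+\beta)^2/(\beta^2m)$. Also
$$\mathbb E\,(Z/m)^{2k}\le(2k)!\;\mathbb E\,e^{Z/m}\le(2k)!\,\exp\bigl(m(e^{1/m}-1)\bigr)\le(2k)!\,e^2.$$
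By the Cauchy--Schwarz inequality, the expected number of handles per hyperplane is at most $1+O(m^{-1/2})$, with a constant depending only on $k$ and $\beta$. Thus $C(n,m,k)\le(1+o(1))(1+2\beta)^k(n/m)^k$ as $m$ and $n/m$ tend to infinity. It remains to choose $\beta$ with $(1+2\beta)^k<1+\epsilon$.
\end{proof}

\subsection{A Bound Uniform in $m$ and $n$}

\begin{theorem}
\label{fixed-th}
For every $k\ge1$ and $0<\epsilon<1$ there is a $\delta\in(0,1)$ such that
$$R(n,d,k,q)\ge(1-\epsilon)\,C(n,m,k)$$
whenever $k\le m<n$ and $d^k\le q\le(\delta d)^{m+1}$.
\end{theorem}

\begin{proof}
Take $L$ from Lemma~\ref{cover-lemma}(b). Write $C=C(n,m,k)$ and $Q=d^{m+1}$, and consider a schema with replication rate $r$. Each of its reducers is $(Q,m,\delta)$-small.

\smallskip\noindent Case 1: $m\le L$. Theorem~\ref{first-th} and Lemma~\ref{transfer-lemma} give $r\ge(1-\delta)^LC$.

\smallskip\noindent Case 2: $n\le Lm$. Then $C\le(3kL)^k$. If $x\in S$ is not crowded in $S$, the dimensions $i$ with $F_{\{i\}}(x)\subseteq S$ form a $Q$-handle. This handle contains every $K$ with $F_K(x)\subseteq S$, so $N(S,Q,x)=1$. By Equation~\ref{local-eq}, a point that is crowded in no reducer belongs to at least $C$ reducers. By Lemma~\ref{crowded-lemma}, all but at most $\delta rd^n$ points are of this kind. Hence $r\ge(1-\delta r)C$, and so $r\ge C/\bigl(1+\delta(3kL)^k\bigr)$.

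\smallskip\noindent Case 3: $m>L$ and $n>Lm$. There are $d^{n-k}\binom nk$ marginals to compute, so Lemmas~\ref{count-lemma} and~\ref{cover-lemma}(b) give
$$r\ge(1-\delta)^k\binom nk\Big/\binom mk\ge(1-\delta)^k(n/m)^k\ge\frac{(1-\delta)^k}{1+\epsilon}\,C.$$

\noindent All three bounds exceed $(1-\epsilon)C$ when $\delta$ is small enough in terms of $k$ and $\epsilon$.
\end{proof}

\begin{example}
Let $k=2$, $n=10s$, and $q=d^{9s}$. The counting bound is at most $5/4$. The complements of three disjoint sets of $s$ dimensions form a handle schema with replication rate 3. Theorem~\ref{fixed-th}, with $m=n-1$, shows that no schema does better than $3(1-\epsilon)$ once $d\ge\delta^{-10}$. This threshold does not depend on $s$.
\end{example}

\begin{corollary}
\label{fixed-corr}
For every $k\ge1$ and $0<\epsilon<1$ there is a $d_0$ with the following property. For all $d\ge d_0$, $n\ge k$, and $q\ge d^k$, some handle schema with reducer size at most $q^{1+\epsilon}$ computes the $k^{\mathrm{th}}$-order marginals with replication rate at most $R(n,d,k,q)/(1-\epsilon)$.
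\end{corollary}

\begin{proof}
Take $\delta$ from Theorem~\ref{fixed-th}, and choose $d_0$ so that $d\le(\delta d)^{1+\epsilon}$ for $d\ge d_0$. Let $m=\lfloor\ln q/\ln(\delta d)\rfloor$. Then $m\ge k$, $d^m\le q^{1+\epsilon}$, and $q<(\delta d)^{m+1}$. If $m\ge n$, use the single handle $[n]$. Otherwise use $C(n,m,k)$ handles of size $m$, and apply Theorem~\ref{fixed-th}.
\end{proof}

\section{Dimensions With Unequal Extents}
\label{unequal-sect}
As \cite{ASUU} observes, counting is a poor guide when the extents differ, because a reducer can hold many marginals of small volume but few of large volume. The demand of a reducer does not have this defect, and it does not depend on which marginals are required.

\subsection{The General Lower Bound}
Let $d_1,\dots,d_n\ge2$ be arbitrary, and let $\mathcal K$ be any nonempty family of types, each of volume at most $q$. Write $R(\mathcal K,q)$ for the least replication rate of a schema with reducer size $q$ that computes all marginals with types in $\mathcal K$.

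\begin{theorem}
\label{unequal-th}
Let $Q>q$, and suppose no $Q$-handle has more than $m$ members, where $m\ge1$. Let $\eta=(q/Q)^{1/m}$ and $\eta'=\max\{\eta,(\min_id_i)^{-1/m}\}$. Then
$$R(\mathcal K,q)\ge\max\bigl\{(1-\eta)^m,\ \gamma(\eta')\bigr\}\,C(\mathcal K,Q).$$
\end{theorem}

\begin{proof}
Every set of at most $q$ points is both $(Q,m,\eta)$-small and $(Q,m,\eta')$-small, and every extent is at least $(\eta')^{-m}$. Apply Lemma~\ref{transfer-lemma}, with Theorem~\ref{first-th} for the first bound and Theorem~\ref{demand-th} for the second.
\end{proof}

\subsection{Replacing Any Schema by Handles}

\begin{corollary}
\label{unequal-corr}
Let $0<\epsilon<1$. Some handle schema with reducer size less than $(n/\epsilon)^nq$ computes all marginals with types in $\mathcal K$ with replication rate at most $R(\mathcal K,q)/(1-\epsilon)$. If no volume $d_A$ lies strictly between $q$ and $(n/\epsilon)^nq$, its reducer size is at most $q$.
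\end{corollary}

\begin{proof}
Use Theorem~\ref{unequal-th} with $m=n$ and $Q=(n/\epsilon)^nq$. Then $(1-\eta)^m=(1-\epsilon/n)^n\ge1-\epsilon$, so a smallest cover of $\mathcal K$ by $Q$-handles gives the schema. Under the last hypothesis, every $Q$-handle has volume at most $q$.
\end{proof}

\begin{example}
Suppose the extents are $s^{w_1},\dots,s^{w_n}$ and $q=s^w$, for fixed positive integers $w_1,\dots,w_n\le w$. No volume lies strictly between $q$ and $sq$. So for fixed $\mathcal K$, as $s\to\infty$, the optimal replication rate tends to that of the best handle schema with the same reducer size. For first-order marginals, the limit is the least number of bins of capacity $w$ needed to pack items of sizes $w_1,\dots,w_n$.
\end{example}

We cannot in general do without both the increase in reducer size and the gap in the volumes, even when the extents are equal and large.

\begin{example}
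\label{edge-ex}
Let $n=2$ and $k=1$, let $d$ be even, and let $q=3d^2/4$. A handle schema needs replication rate 2. But one reducer can take half the rows and half the columns, and a second can take the remaining rows and columns. The replication rate is then $3/2$.
\end{example}

\section{Conclusions and Open Problems}
\label{conclusions-sect}
For reducers of size $d^m$ with $m=o(\log d)$, no mapping schema is asymptotically better than the best covering by handles. Coverings are within a constant factor of optimal when $m=O(\log d)$, and in the worst case over $n$ and $k$ neither range can be enlarged. For unequal extents, handles are nearly optimal once the reducer size is increased by a factor independent of the extents.

We have not determined the exact order of the error. For fixed $m\ge3$, $d\ge64$, and $\eta=d^{-1/m}$, the largest relative saving $1-\rho(d,m)$ lies between $\eta^{2m/(m-1)}/(128m^2)$ and $4\eta$. We also do not know how quickly $\rho(d,m)$ decays as $m/\ln d$ grows.

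Two further ranges remain open. One is that of fixed $m$ with $q$ a constant fraction of $d^{m+1}$, where, as in Example~\ref{edge-ex}, the replication rate passes from one step of the staircase to the next. The other is that of a small fixed extent with $m$ proportional to $n$.

\end{document}
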